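\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}\usepackage{amsthm}\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{Probability signatures from subsystems: Weighted-mean expressions and error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marichal and Mathonet wrote the probability signature of an $n$-component system as a difference of two weighted means, whose weights compare all $n$ lifetimes at once. For arbitrary lifetimes without ties, we show that such weights can be obtained from the first-failure probabilities in groups of at most $n-m$ components. The error is $O(\min\{3^m,\beta\}\sqrt{m/n})$ for every semicoherent system and every coordinate of the signature, where $\beta$ measures the asymmetry of the failure order and equals $1$ for exchangeable lifetimes. The original formula is the case $m=0$. We then prove that, for these data, the order $\sqrt{m/n}$ is optimal when $\beta=1$, and that exponential growth in $m$ is unavoidable in general. In the worst case, the number of components that can be left out with vanishing error is of order $\log n$.
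\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\phi\colon\{0,1\}^n\to\{0,1\}$, with $n\ge 2$, be the structure function of a \emph{semicoherent system}, so that $\phi$ is nondecreasing and nonconstant. The components form the set $[n]=\{1,\ldots,n\}$ and have lifetimes $X_1,\ldots,X_n$, with joint c.d.f.\ $F$ and order statistics $X_{1:n},\ldots,X_{n:n}$. We assume throughout that $F$ has \emph{no ties}, that is, $\Pr(X_i=X_j)=0$ for $i\neq j$. If $T$ is the lifetime of the system, its \emph{probability signature} consists of the numbers $p_k=\Pr(T=X_{k:n})$, $k\in[n]$.

This notion goes back to Samaniego \cite{Sam85}, who treated i.i.d.\ lifetimes. In that case Boland \cite{Bol01} showed that $p_k$ equals
\begin{equation}\label{eq:boland}
s_k=\binom{n}{n-k+1}^{-1}\sum_{|S|=n-k+1}\phi(S)-\binom{n}{n-k}^{-1}\sum_{|S|=n-k}\phi(S),
\end{equation}
where $S$ stands for the set of working components. For absolutely continuous $F$, Marichal and Mathonet \cite{MM11} proved that
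\begin{equation}\label{eq:MM}
p_k=\sum_{|S|=n-k+1}q(S)\,\phi(S)-\sum_{|S|=n-k}q(S)\,\phi(S),
\end{equation}
where $q(S)=\Pr(\max_{i\notin S}X_i<\min_{j\in S}X_j)$ is the \emph{relative quality function}, with $q(\varnothing)=q([n])=1$. The absence of ties is enough for (\ref{eq:MM}), and $p_k=s_k$ holds for all systems and all $k$ exactly when $q$ is symmetric \cite{MMW11}. There are analogous formulas for the Barlow--Proschan index \cite{MM13}, for subsignatures \cite{Mar12}, and for joint signatures \cite{MMNP14}.

Each weight in (\ref{eq:MM}) is the probability of an event involving all $n$ lifetimes. One may ask whether smaller groups of components already determine the signature. Modular decompositions \cite{MMS12} give an answer when the system is built from modules and $q$ factorizes accordingly. We impose no such conditions. We suppose only that we know the \emph{first-failure probabilities of order $r$},
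\begin{equation}\label{eq:data}
\pi(i,A)=\Pr\Big(X_i=\min_{j\in A}X_j\Big),\qquad i\in A\subseteq[n],\quad |A|\le r.
\end{equation}
These numbers depend only on the $r$-dimensional marginals of $F$. Knowing them amounts to knowing the probability signatures of all systems built on at most $r$ of the components.

The closest results that we know of come from choice theory and hashing. For $r=n$, the numbers (\ref{eq:data}) determine $q$ (see \cite{Fal78,Fio04}). Chierichetti et al.~\cite{CGKPT24} proved that $r$ of order $\sqrt n$ is necessary and sufficient to predict the first failure in every group to a small constant accuracy, which covers the coordinate $p_1$. Chen et al.~\cite{CHLW26} determined, up to a constant factor, the degree of independence that makes the set of the $k$ smallest hash values nearly uniform. Neither of the last two results treats the coordinates with $k$ near $n/2$ for general $F$.

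In this paper we extend (\ref{eq:MM}) to weights obtained from the data (\ref{eq:data}) of order $n-m$. For every system and every $k$, the error is at most
$$
C\min\{3^m,\beta(F)\}\sqrt{m/n},
$$
where $\beta(F)$, defined in (\ref{eq:beta}), equals $1$ in the exchangeable case (Theorem~\ref{thm:main}). For $m=0$ this is (\ref{eq:MM}). It follows that Boland's formula is asymptotically correct, uniformly in $\phi$ and $k$, as soon as every $n-o(n)$ of the lifetimes are exchangeable (Corollary~\ref{cor:boland}). We then show that no method based on (\ref{eq:data}) can improve the order $\sqrt{m/n}$ in Boland's case (Proposition~\ref{prop:sqrt}), or avoid exponential growth in $m$ in general (Proposition~\ref{prop:exp}). The worst-case error tends to zero for $m\le 0.3\log_2 n$ and is bounded away from zero for $m\ge 24\log_2 n$ (Corollary~\ref{cor:log}).

We identify $\bfx\in\{0,1\}^n$ with the set $\{i: x_i=1\}$ and abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. We put $\xi_i=2x_i-1$ and $D_if(S)=\frac12(f(S+i)-f(S-i))$. Expectations and norms of functions on $\{0,1\}^n$ refer to the uniform distribution, so that $\E[\xi_if]=\E[D_if]$. An unmarked norm is an $L^2$ norm, and $C,c$ denote positive absolute constants that may change from line to line.

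The \emph{degree} of $f\colon\{0,1\}^n\to\mathbb{R}$ is that of its expansion $f=\sum_A\widehat f(A)\prod_{i\in A}\xi_i$. If it is at most $d$, then $\sum_i\|D_if\|^2\le d\|f\|^2$, and hypercontractivity \cite[Theorems 9.21 and 9.22]{ODo14} gives
\begin{equation}\label{eq:hyper}
\|f\|_p\le(p-1)^{d/2}\|f\|\quad(p\ge2),\qquad \|f\|\le e^d\|f\|_1.
\end{equation}
We also use the elementary bound $\binom nt\le 2^n/\sqrt n$.

\section{Expressions based on subsystems}

Following \cite{MM13}, for $i\notin S$ we let $q_i(S)$ be the probability that the components outliving $i$ are exactly those of $S$. We use the description of these numbers as a network flow, due to Fiorini \cite{Fio04}.

A \emph{flow} is a family $g$ of numbers $g_i(S)\ge0$, $i\notin S$, such that $\sum_ig_i(\varnothing)=1$ and
\begin{equation}\label{eq:flow}
\sum_{i\in S}g_i(S-i)=\sum_{i\notin S}g_i(S),\qquad S\neq\varnothing,[n].
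\end{equation}
We write $g(S)$ for this common value and set $g(\varnothing)=g([n])=1$. The numbers $q_i(S)$ form a flow, whose value at $S$ is $q(S)$.

Conversely, given a flow $g$, start from $\varnothing$ and move from $S$ to $S+i$ with probability $g_i(S)/g(S)$. This produces a random maximal chain that uses the edge $(S,S+i)$ with probability $g_i(S)$. Give the $j$th added component the lifetime $n-j+U_j$, where the $U_j$ are independent uniform variables on $(0,1)$. We see that every flow comes from an absolutely continuous c.d.f. In particular, $\sum_{|S|=t}g(S)=1$ for every $t$.

We call a flow $g$ \emph{$r$-compatible} with $F$ if
\begin{equation}\label{eq:compat}
\sum_{S\,:\,A-i\subseteq S\subseteq[n]-i}g_i(S)=\pi(i,A)\qquad\mbox{whenever $i\in A$ and $|A|\le r$}.
\end{equation}
Such flows are the nonnegative solutions of a linear system that involves $F$ only through (\ref{eq:data}). A solution always exists, since the flow of $F$ is one. Finally, we define $\beta(F)>0$ by
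\begin{equation}\label{eq:beta}
\beta(F)^2=\max_{0\le t<n}\ n\binom{n-1}{t}\sum_{|S|=t}\,\sum_{i\notin S}q_i(S)^2.
\end{equation}

\begin{remark}
\begin{enumerate}
\item[(a)] For each $t$, the $n\binom{n-1}{t}$ numbers $q_i(S)$ in (\ref{eq:beta}) add up to one. Hence $\beta(F)\ge1$, with equality for exchangeable lifetimes.
\item[(b)] If no failure order has probability above $K/n!$, then $\beta(F)\le K$. This is the case when $F$ has a density bounded by $K$ times an exchangeable density.
\end{enumerate}
\end{remark}

We first describe all compatible flows. An \emph{$m$-field} is a tuple $(P_1,\ldots,P_n)$ of functions on $\{0,1\}^n$ such that $\sum_iP_i=0$ and each $P_i$ has degree at most $m-1$ and does not depend on $x_i$. The only $0$-field is zero. With every field we associate the function
$$
P=\sum_{i=1}^n\xi_iP_i,
$$
which has degree at most $m$. The multiplication by parity in the next lemma is a standard device in the study of approximate degree (see, e.g., \cite{BMTW19}).

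\begin{lemma}\label{lem:field}
Let $0\le m\le n-1$. Nonnegative numbers $g_i(S)$ form a flow that is $(n-m)$-compatible with $F$ if and only if there is an $m$-field such that
\begin{equation}\label{eq:deltai}
\delta_i(S):=q_i(S)-g_i(S)=(-1)^{|S|+1}\,2^{1-n}P_i(S),\qquad i\notin S.
\end{equation}
In this case,
\begin{equation}\label{eq:delta}
\delta(S):=q(S)-g(S)=(-1)^{|S|}\,2^{-n}P(S).
\end{equation}
\end{lemma}

\begin{proof}
Define $P_i$ by (\ref{eq:deltai}) and by $P_i(S+i)=P_i(S)$. Condition (\ref{eq:compat}) says that $\delta_i$, a function of $n-1$ variables, is orthogonal to all polynomials of degree less than $n-m$. Equivalently, its Fourier coefficients are supported on sets of size at least $n-m$. Multiplication by parity replaces these sets with their complements. Thus (\ref{eq:compat}) means that every $P_i$ has degree at most $m-1$.

Next, $g$ is a flow if and only if the two quantities
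\begin{align*}
\sum_{i\in S}\delta_i(S-i)&=(-1)^{|S|}\,2^{1-n}\sum_{i\in S}P_i(S),\\
\sum_{i\notin S}\delta_i(S)&=-(-1)^{|S|}\,2^{1-n}\sum_{i\notin S}P_i(S)
\end{align*}
agree for every $S\subseteq[n]$, that is, if and only if $\sum_iP_i=0$. Both then equal $\delta(S)$, and their average gives (\ref{eq:delta}).
\end{proof}

In Lemmas~\ref{lem:general} and \ref{lem:beta}, we suppose that $1\le m\le n-1$ and that $g$ is $(n-m)$-compatible with $F$, and we keep the notation of Lemma~\ref{lem:field}. The first estimate does not depend on $F$.

\begin{lemma}\label{lem:general}
For every $t$, we have $\sum_{|S|=t}|\delta(S)|\le 18\,m^{5/4}e^m/\sqrt n$.
\end{lemma}

\begin{proof}
Put $a_i=\|P_i\|$ and $a=(\sum_ia_i^2)^{1/2}$. We may assume that $a>0$. Let $\ell=\sum_ja_j\xi_j$, $\ell_i=\ell-a_i\xi_i$, and $w=2\sqrt{m+1}$.

Along a maximal chain, $\ell$ is nondecreasing, and on the edge $(S,S+i)$ it crosses the interval of length $2a_i$ centered at $\ell_i(S)$. These intervals have disjoint interiors, and those with $|\ell_i(S)|\le wa$ lie in $[-(w+1)a,(w+1)a]$. Hence the corresponding $a_i$ add up to at most $(w+1)a$. We average over the random chains of $q$ and of $g$ and use $|\delta_i|\le q_i+g_i$ to get
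$$
\sum_ia_i\,\E\big[|P_i|\,\Ind(|\ell_i|\le wa)\big]\le2(w+1)a.
$$
Hoeffding's inequality gives $\Pr(|\ell_i|>wa)\le2e^{-w^2/2}$. By (\ref{eq:hyper}) and the Cauchy--Schwarz inequality, the $i$th expectation above is therefore at least
$$
\big(e^{1-m}-\sqrt2\,e^{-m-1}\big)a_i\ge2e^{-m}a_i.
$$
Thus $a\le(w+1)e^m\le4\sqrt m\,e^m$. Since $\widehat P(A)=\sum_{i\in A}\widehat{P_i}(A-i)$ vanishes for $|A|>m$, we obtain
\begin{equation}\label{eq:normP}
\|P\|\le\sqrt m\,a\le4me^m.
\end{equation}

We now pass to a single level by showing that every function $R$ of degree at most $m$ satisfies
\begin{equation}\label{eq:level}
\E\big[R^2\,\Ind(|\bfx|=t)\big]\le19\sqrt{m/n}\,\|R\|^2.
\end{equation}
By complementation we may assume that $t\ge n/2$. Let $\xi=\sum_i\xi_i$ and $\vartheta=\Ind(|\bfx|\ge t)$. We have
$$
D_i(\vartheta R^2)(S)=D_i\vartheta(S)\,R(S+i)^2+\vartheta(S-i)\,D_i(R^2)(S).
$$
Taking expectations and summing over $i$, we find that
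$$
t\,\E\big[R^2\,\Ind(|\bfx|=t)\big]\le\E\big[|\xi|R^2\big]+\sum_i\E|D_i(R^2)|.
$$
By H\"older's inequality and (\ref{eq:hyper}), the first term on the right is at most $\|\xi\|_{m+1}\|R\|_{2+2/m}^2\le e^2\sqrt{mn}\,\|R\|^2$. The second is at most $2\|R\|\sum_i\|D_iR\|\le2\sqrt{mn}\,\|R\|^2$. This proves (\ref{eq:level}).

Finally, (\ref{eq:delta}), the Cauchy--Schwarz inequality, and (\ref{eq:level}) give
$$
\sum_{|S|=t}|\delta(S)|=\E\big[|P|\,\Ind(|\bfx|=t)\big]\le n^{-1/4}\sqrt{19}\,(m/n)^{1/4}\|P\|,
$$
and it remains to insert (\ref{eq:normP}).
\end{proof}

The second estimate rests on two inequalities for a uniformly random chain. For a finite sequence $y=(y_t)$ of random variables, we write $\|y\|^2=\sum_t\|y_t\|^2$.

\begin{lemma}\label{lem:chain}
Let $\varnothing=S_0\subset\cdots\subset S_N=[N]$ be a uniformly random maximal chain.
\begin{enumerate}
\item[(a)] Let $Q$ be a function of degree at most $d$ on $\{0,1\}^N$. Put $y_t=(-1)^t\binom NtQ(S_t)$ and, for $t<N$, put $b_t=(N-t)y_t+(t+1)y_{t+1}$. Then $\|b\|^2\le2dN\|y\|^2$.
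\item[(b)] Let $\rho$ be a function of $(S_t,S_{t+1})$. If $h=\E[\rho\mid S_t]$ and $h'=\E[\rho\mid S_{t+1}]$ are given by polynomials of degree at most $d$, then
$$
\|h-h'\|^2\le\frac{dN}{(t+1)(N-t)}\,\|\rho\|^2.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Call two subsets of $[M]$ \emph{adjacent} if they differ by the exchange of one element. On the subsets of a fixed size, the Laplacian of this graph (the Johnson graph) preserves the polynomials of degree at most $d$, and its eigenvalues on them have the form $j(M+1-j)$ with $j\le d$; see, e.g., \cite{Fil16}. Hence such a polynomial $f$ satisfies
\begin{equation}\label{eq:johnson}
\sum_{\{A,A'\}\ \mathrm{adjacent}}(f(A)-f(A'))^2\le dM\sum_Af(A)^2.
\end{equation}

(a) Apply (\ref{eq:johnson}) to $f(A)=Q(A\cap[N])$ on the $N$-subsets of $[2N]$. Then $\sum_Af(A)^2=\|y\|^2$. An edge $(S,S+i)$ with $|S|=t$ is the trace on $[N]$ of $e_t=(N-t)\binom Nt$ adjacent pairs. There are $e_t$ such edges and $b_t=(-1)^te_t(Q(S_t)-Q(S_{t+1}))$. So these pairs contribute exactly $\|b_t\|^2$ to the left-hand side of (\ref{eq:johnson}).

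(b) Let $\mathcal H$ and $\mathcal H'$ be the spaces of polynomials of degree at most $d$ in $S_t$ and in $S_{t+1}$, and let $\Pi$ and $\Pi'$ be the orthogonal projections onto them. Conditioning on $S_{t+1}$ sends $\Ind(B\subseteq S_t)$ to a multiple of $\Ind(B\subseteq S_{t+1})$. It therefore maps $\mathcal H$ into $\mathcal H'$ and agrees with $\Pi'$ on $\mathcal H$.

Two copies of $S_t$ that are conditionally independent given $S_{t+1}$ form any given ordered adjacent pair with probability $1/\big(\binom Nt(t+1)(N-t)\big)$. Thus, with $\eta^2=dN/((t+1)(N-t))$, inequality (\ref{eq:johnson}) yields $\|f-\Pi'f\|\le\eta\|f\|$ for $f\in\mathcal H$. By complementation, $\|f-\Pi f\|\le\eta\|f\|$ for $f\in\mathcal H'$. So the operators $(I-\Pi')\Pi$ and $(I-\Pi)\Pi'$, and their adjoints, have norm at most $\eta$. Now $h=\Pi\rho$ and $h'=\Pi'\rho$, whence
$$
h-h'=\Pi(I-\Pi')\rho-(I-\Pi)\Pi'\rho.
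$$
The two terms are orthogonal, and their norms are at most $\eta\|(I-\Pi')\rho\|$ and $\eta\|\Pi'\rho\|$. Adding the squares proves (b).
\end{proof}

In the next proof, nonnegativity turns a one-sided bound into an $L^2$ bound. This idea is borrowed from Friedman's bound on the size of orthogonal arrays \cite{Fri92}.

\begin{lemma}\label{lem:beta}
For every $t$, we have $\sum_{|S|=t}|\delta(S)|\le C\beta(F)\sqrt{m/n}$.
\end{lemma}

\begin{proof}
The left-hand side is at most $2$ and $\beta=\beta(F)\ge1$. We may therefore assume that $m\le n/400$, and hence that $n\ge400$.

\emph{Step 1: a localizing polynomial.} Let $K=3201$. For every $t_0\in\{0,\ldots,n\}$ there is a polynomial $\alpha$ of degree at most $n/200$, nonnegative on $[0,n]$, whose values $\alpha_t=\alpha(t)$ satisfy
\begin{equation}\label{eq:bump}
\alpha_{t_0}=1,\qquad\sum_{t=0}^n\alpha_t^2\le K,\qquad\sum_{t=0}^{n-1}(\alpha_{t+1}-\alpha_t)^2\le\frac1{100}.
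\end{equation}
Indeed, let $l=\lceil n/400\rceil$ and consider the Fej\'er kernel
$$
\Phi(\theta)=\frac{\sin^2l\theta}{l^2\sin^2\theta}=\frac1l\sum_{|j|<l}\Big(1-\frac{|j|}l\Big)\cos2j\theta,
$$
which is a polynomial of degree $2l-2$ in $\sin\theta$. Set $\alpha(t)=\Phi(\theta)$, where $\theta=\arcsin\frac{t-t_0}{2n}$. Then $0\le\alpha(t)\le\min\{1,(2n/l)^2(t-t_0)^{-2}\}$, so the first sum in (\ref{eq:bump}) is at most $1+8n/l\le K$. Since $0<\mathrm{d}\theta/\mathrm{d}t\le1/n$, Parseval's identity bounds the second sum by
$$
\int_0^n\alpha'(t)^2\dd t\le\frac1n\int_{-\pi/2}^{\pi/2}\Phi'(\theta)^2\dd\theta\le\frac{\pi l}{2n}\le\frac1{100}.
$$
Multiplying $P_i$ or $P$ by $\alpha(|S|)$ gives a function of degree at most $d=m+2l-2$, and $d\le(n-1)/64$.

\emph{Step 2: a bound on the $\delta_i$.} Fix $i$ and $t_0\le N=n-1$, and take a uniformly random maximal chain in $[n]-i$. Put
$$
y_t=\alpha_t\binom Nt\delta_i(S_t),\qquad w_t=\alpha_t\binom Ntq_i(S_t).
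$$
Since $g_i\ge0$, we have $y_t\le w_t$. By (\ref{eq:deltai}), Lemma~\ref{lem:chain}(a) applies to $y$. For $t\le N/2$,
$$
y_t=\frac{b_t-(t+1)y_{t+1}}{N-t}\ge-\frac2N|b_t|-2w_{t+1}.
$$
For $t>N/2$, solving the definition of $b_{t-1}$ for $y_t$ gives $y_t\ge-\frac2N|b_{t-1}|-2w_{t-1}$. Each index occurs at most twice in these lower bounds, so
$$
\|y\|\le(1+2\sqrt2)\|w\|+\frac{2\sqrt2}N\|b\|\le4\|w\|+4\sqrt{d/N}\,\|y\|.
$$
Hence $\|y_{t_0}\|\le\|y\|\le8\|w\|$. We square this inequality, multiply by $n$, and sum over $i$. As $t_0$ is arbitrary, (\ref{eq:beta}) and (\ref{eq:bump}) give
\begin{equation}\label{eq:edge}
n\binom{n-1}t\sum_{|S|=t}\,\sum_{i\notin S}\delta_i(S)^2\le64K\beta^2,\qquad0\le t<n.
\end{equation}

\emph{Step 3: a bound on $\delta$.} Now take a uniformly random maximal chain in $[n]$. Put $h_t=\binom nt\delta(S_t)$ and $\rho_t=n\binom{n-1}t\delta_i(S_t)$, where $S_{t+1}=S_t+i$. The flow equations give $\E[\rho_t\mid S_t]=h_t$ and $\E[\rho_t\mid S_{t+1}]=h_{t+1}$, and $\|\rho_t\|^2$ is the left-hand side of (\ref{eq:edge}). By (\ref{eq:delta}) and Lemma~\ref{lem:chain}(b),
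\begin{equation}\label{eq:incr}
\|h_{t+1}-h_t\|\le8\beta\sqrt{\frac{Kmn}{(t+1)(n-t)}}.
\end{equation}

Let $H=\max_t\|h_t\|$, choose $t_0$ attaining this maximum, and now set $y_t=\alpha_th_t$. Then $H\le\|y\|$, and Lemma~\ref{lem:chain}(a) applies to $y$ with $N=n$. For $t\le n/2$, the identity
$$
(n+1)y_t=b_t-(t+1)\big(\alpha_t(h_{t+1}-h_t)+(\alpha_{t+1}-\alpha_t)h_{t+1}\big)
$$
and (\ref{eq:incr}) yield
$$
\|y_t\|\le\frac{\|b_t\|}n+8\beta\alpha_t\sqrt{2Km/n}+|\alpha_{t+1}-\alpha_t|\,H.
$$
For $t>n/2$, the identity $(n+1)y_t=b_{t-1}-(n-t+1)(y_{t-1}-y_t)$ gives the same bound with $b_{t-1}$ and $\alpha_{t-1}$ in place of $b_t$ and $\alpha_{t+1}$. Taking the $\ell^2$ norm in $t$, we get
$$
\|y\|\le2\sqrt{d/n}\,\|y\|+8K\beta\sqrt{2m/n}+\frac{\sqrt2}{10}H\le\frac12\|y\|+8K\beta\sqrt{2m/n}.
$$
Thus $H\le16K\beta\sqrt{2m/n}$. Since $\sum_{|S|=t}|\delta(S)|=\E|h_t|\le H$, the lemma follows.
\end{proof}

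We can now state the extension of (\ref{eq:MM}).

\begin{theorem}\label{thm:main}
Let $F$ have no ties, let $0\le m\le n-1$, and let $g$ be any flow that is $(n-m)$-compatible with $F$. For every semicoherent system and every $k\in[n]$, we have
$$
p_k=\sum_{|S|=n-k+1}g(S)\,\phi(S)-\sum_{|S|=n-k}g(S)\,\phi(S)+\varepsilon_k,
$$
where
$$
|\varepsilon_k|\le\max_t\sum_{|S|=t}|q(S)-g(S)|\le C\min\{3^m,\beta(F)\}\sqrt{\frac mn}.
$$
\end{theorem}

\begin{proof}
On each level the values of $\delta=q-g$ add up to zero, so that $|\sum_{|S|=t}\delta(S)\phi(S)|\le\frac12\sum_{|S|=t}|\delta(S)|$. Together with (\ref{eq:MM}), this gives the first inequality. If $m=0$, then $g=q$ by Lemma~\ref{lem:field}. If $m\ge1$, the second inequality follows from Lemmas~\ref{lem:general} and \ref{lem:beta}, because $m^{3/4}e^m\le C3^m$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] The two sums are true weighted means. Their weights do not depend on the system, and can be found without knowing $\beta(F)$. The gain over (\ref{eq:MM}) is in the information required; the number of weights is unchanged.
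\item[(b)] The case $m=0$, applied to a group $A$ with $|A|\le r$, shows that the data (\ref{eq:data}) determine the probability signature of every system on $A$. Conversely, $\pi(i,A)$ is the first coordinate of that signature for the structure function $x_i$.
\end{enumerate}
\end{remark}

Boland's formula is known to be exact for exchangeable lifetimes \cite{NR07}. The next result needs symmetry only within smaller groups.

\begin{corollary}\label{cor:boland}
Let $0\le m\le n-1$. Suppose that $F$ has no ties and that $\pi(i,A)=1/|A|$ whenever $i\in A$ and $|A|\le n-m$, as happens when every $n-m$ of the lifetimes are exchangeable. Then $|p_k-s_k|\le C\sqrt{m/n}$ for every semicoherent system and every $k\in[n]$.
\end{corollary}

\begin{proof}
Let $F_0$ be the c.d.f.\ of $n$ continuous i.i.d.\ lifetimes. The flow of $F$ is $(n-m)$-compatible with $F_0$, and $\beta(F_0)=1$. Apply Theorem~\ref{thm:main} to $F_0$ and this flow.
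\end{proof}

\section{Optimality of the error bounds}

We write $F\sim_rG$ if $F$ and $G$ have the same first-failure probabilities of order $r$, and we put
$$
\Delta(F,G)=\max_{\phi,\,k}\,|p_k(F)-p_k(G)|,
$$
where $\phi$ ranges over the semicoherent systems. If $F\sim_rG$, any approximation based on (\ref{eq:data}), whatever its form, has an error of at least $\Delta(F,G)/2$ for one of the two distributions. The following lemma converts a large field into a lower bound.

\begin{lemma}\label{lem:gap}
Suppose that the flows $q$ of $F$ and $g$ of $G$ are related by (\ref{eq:deltai}) for some field, and that $|P|\ge a>0$ on a fraction at least $\eta>0$ of $\{0,1\}^n$. Then $\Delta(F,G)\ge c\,\eta^{3/2}a/\sqrt n$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, all but a fraction $\eta/2$ of the cube lies on at most $1+\sqrt{2n/\eta}$ levels. By (\ref{eq:delta}), one of these levels satisfies $\sum_{|S|=t}|\delta(S)|\ge c\,\eta^{3/2}a/\sqrt n$, and necessarily $0<t<n$. Let $\phi(S)=1$ exactly when $|S|>t$, or $|S|=t$ and $\delta(S)>0$. This system is semicoherent, and (\ref{eq:MM}) gives $|p_{n-t}(F)-p_{n-t}(G)|=\frac12\sum_{|S|=t}|\delta(S)|$.
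\end{proof}

We first show that Corollary~\ref{cor:boland} has the right order for every $m$.

\begin{proposition}\label{prop:sqrt}
Let $1\le m\le n-1$ and let $F$ be the c.d.f.\ of $n$ continuous i.i.d.\ lifetimes. There is an absolutely continuous $G$ such that $F\sim_{n-m}G$ and $\Delta(F,G)\ge c\sqrt{m/n}$.
\end{proposition}

\begin{proof}
Here $q_i(S)=1/\big(n\binom{n-1}{|S|}\big)\ge2^{1-n}/(2\sqrt n)$. By Lemmas~\ref{lem:field} and \ref{lem:gap}, it suffices to find an $m$-field such that $|P_i|\le1/(2\sqrt n)$ everywhere and $|P|\ge c\sqrt m$ on a fixed positive fraction of the cube.

Let $l=\lceil m/2\rceil$, $L=\lfloor n/(2l)\rfloor\ge n/(4l)$, and $\lambda=1/(22\sqrt{nl})$. For integers $u$ and $v$, put
$$
\tau(u)=\min\Big\{1,\max\Big\{0,\,5-\frac{|u-l/2|}{\sqrt l}\Big\}\Big\},\qquad\omega(u,v)=(-1)^{u+v}\tau(u)\tau(v).
$$
Choose $L$ disjoint blocks of components, each split into two sets $V$ and $W$ of size $l$. For $i\in V$ and $j\in W$ in the same block, let
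$$
\Omega_{ij}(S)=\omega\big(|S\cap(V-i)|,\,|S\cap(W-j)|\big),
$$
and set $P_i=\lambda\sum_{j\in W}\Omega_{ij}$ and $P_j=-\lambda\sum_{i\in V}\Omega_{ij}$. For components outside the blocks, set $P_i=0$. Each $\Omega_{ij}$ depends on only $2l-2\le m-1$ variables, which exclude $x_i$ and $x_j$. So we have defined an $m$-field.

Fix a block and write $u=|S\cap V|$ and $v=|S\cap W|$. For $i\in V$,
$$
|P_i|\le\lambda\,|(l-v)\tau(v)-v\tau(v-1)|\le\lambda\Big(|l-2v|\,\tau(v)+\frac v{\sqrt l}\Big)\le11\lambda\sqrt l=\frac1{2\sqrt n},
$$
and the same bound holds on $W$. The contribution of the block to $P$ is
$$
Z=2\lambda\big(u(l-v)\,\omega(u-1,v)-(l-u)v\,\omega(u,v-1)\big).
$$
It changes sign when $u$ and $v$ are exchanged. Moreover, $|Z|=2\lambda l|u-v|$ when $u$ and $v$ are both within $3\sqrt l$ of $l/2$, and this condition fails with probability at most $4e^{-18}$.

By the Paley--Zygmund inequality, a linear combination $Y$ of independent uniform signs satisfies $\Pr(Y^2\ge\frac12\E Y^2)\ge\frac1{12}$. Taking $Y=u-v$, we see that $|Z|\ge\lambda l^{3/2}$ with probability at least $1/13$. Hence, with probability at least $1/26$, this holds for at least $L/26$ blocks. The contributions of the blocks are independent and symmetric. Conditioning on their absolute values and applying the same inequality, we obtain $P^2\ge L\lambda^2l^3/52\ge cm$ with probability at least $1/312$.
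\end{proof}

For general distributions we need a function of low degree that is almost uncorrelated with every monotone function. We build it as a layered variant of the classical address function (see, e.g., \cite{ODo14}), with layers connected as in a de Bruijn graph.

\begin{lemma}\label{lem:address}
Let $d\ge0$ and $n\ge26\cdot2^d-24$. There are $2^d$ disjoint pairs of components $\{i_w,j_w\}$, indexed by $w\in\{0,1\}^d$, and a map $J\colon\{0,1\}^n\to\{0,1\}^d$ with the following properties.
\begin{enumerate}
\item[(a)] Each function $\Ind(J=w)$ has degree at most $24d$ and depends only on components outside the pairs.
\item[(b)] Every nondecreasing $\psi\colon\{0,1\}^n\to\{0,1\}$ satisfies
$$
\E\big[\psi\,(\xi_{i_J}+\xi_{j_J})\big]\le\sqrt6\cdot2^{-d/2}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le h\le d$, call the binary words of length $d-h$ the \emph{nodes of height $h$}. If $v$ has positive height and $b\in\{0,1\}^2$, the \emph{child} $v[b]$ is the concatenation $bv$ with its last letter deleted. From a node $v$ of length $l$, successive choices $b^{(1)},\ldots,b^{(j)}$ lead to the first $l+j$ letters of $b^{(j)}\cdots b^{(1)}v$. With independent uniform choices, this descendant is uniform on $4^j$ nodes if $j\le l$, and uniform on all nodes of its height if $j\ge l$.

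Assign a pair $\{i_w,j_w\}$ to each node $w$ of height $0$, and two blocks $B_v$ and $B'_v$ of $12$ components to each other node $v$, all these sets being disjoint. This uses $26\cdot2^d-24$ components. To compute $J$, start at the empty word and move from $v$ to $v[b]$, where $b$ records the parities of $\bfx$ on $B_v$ and $B'_v$. This procedure reads $24d$ variables, which proves (a).

Let $f_v=\xi_{i_w}+\xi_{j_w}$, where $w$ is the endpoint of the procedure started at $v$. Write $f\preceq f'$ if $\E[\psi f]\le\E[\psi f']$ for every nondecreasing $\psi$. For a block $B$, put $\chi_B=\prod_{i\in B}(-1)^{x_i}$ and $\bar\xi_B=\frac1{12}\sum_{i\in B}\xi_i$. If $u$ does not depend on the variables in $B$, then
\begin{equation}\label{eq:dom}
\chi_B\,u\preceq\bar\xi_B\,|u|.
\end{equation}
Indeed, for each $i\in B$ we have $\E[\psi\chi_Bu]\le\E[(D_i\psi)\,|u|]=\E[\psi\,\xi_i|u|]$, and we average over $i$.

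By induction on the height, we define functions $\tilde f_v$ and $z_v$ that depend only on the components assigned to $v$ or to nodes of smaller height. At height $0$, let $\tilde f_w=z_w=f_w$. At a higher node $v$, expand
$$
\tilde f_{v[b]}=\gamma_0+(-1)^{b_1}\gamma_1+(-1)^{b_2}\gamma_2+(-1)^{b_1+b_2}\gamma_3,\qquad b\in\{0,1\}^2,
$$
and set
$$
z_v=\bar\xi_{B_v}\,|\gamma_1+\chi_{B'_v}\gamma_3|+\bar\xi_{B'_v}\,|\gamma_2|,\qquad\tilde f_v=\gamma_0+z_v.
$$
We claim that $f_v\preceq\tilde f_v$. Conditioning on the variables in $B_v\cup B'_v$ and using the claim for the children, we get
$$
f_v\preceq\gamma_0+\chi_{B_v}(\gamma_1+\chi_{B'_v}\gamma_3)+\chi_{B'_v}\gamma_2,
$$
and two applications of (\ref{eq:dom}) complete the induction.

It remains to bound the norm of $\tilde f_v$. Each $z_v$ has mean zero given the variables not assigned to $v$, so the $z_v$ are pairwise orthogonal. Since $\gamma_0$ is the average of the four functions $\tilde f_{v[b]}$, a node $v$ of height $h$ satisfies $\tilde f_v=\sum_{j=0}^hz_{v,j}$, where $z_{v,j}$ is the average of $z_{v'}$ over the random descendant $v'$ of $v$ after $j$ steps.

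Let $\nu_h$ be the maximum of $\|z_v\|^2$ at height $h$, so that $\nu_0=2$. If $v$ has height $h+1$, then
$$
\|z_v\|^2=\tfrac1{12}\,\E[\gamma_1^2+\gamma_2^2+\gamma_3^2].
$$
The quantity in brackets is the variance of $\tilde f_{v[b]}$ for uniform $b$. The terms $z_{v[b],j}$ with $j\ge d-h$ do not depend on $b$ and can be dropped from this variance. Each remaining term has squared norm at most $4^{-j}\nu_{h-j}$. Therefore
$$
\nu_{h+1}\le\frac1{12}\sum_{j=0}^h4^{-j}\nu_{h-j},
$$
which gives $\nu_h\le2\cdot3^{-h}$ by induction. For the empty word $v$, every descendant is uniform on the nodes of its height, and hence
$$
\|\tilde f_v\|^2\le\sum_{h=0}^d2^{h-d}\nu_h\le6\cdot2^{-d}.
$$
Since $\E[\psi f_v]\le\E[\psi\tilde f_v]\le\|\tilde f_v\|$, this proves (b).
\end{proof}

\begin{proposition}\label{prop:exp}
For $1\le m\le n-1$, there are absolutely continuous $F$ and $G$ such that $F\sim_{n-m}G$ and $\Delta(F,G)\ge c\min\{1,2^{m/48}/\sqrt n\}$.
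\end{proposition}

\begin{proof}
Let $d\ge0$ be the largest integer such that $24d\le m-1$ and $26\cdot2^d-24\le n$. Put $\lambda=2^{d/2}/\sqrt6$. By maximality of $d$, we have $\lambda\ge c\min\{2^{m/48},\sqrt n\}$. With the notation of Lemma~\ref{lem:address}, set
$$
P_{i_w}=\lambda\,\Ind(J=w),\qquad P_{j_w}=-\lambda\,\Ind(J=w),
$$
and $P_i=0$ for the other components. This is an $m$-field, and $|P|=2\lambda$ on half of the cube. Let $\delta_i(S)$ be the right-hand side of (\ref{eq:deltai}).

We use the minimum flow theorem \cite[Chapter II]{FF62}. Consider an acyclic network in which every edge lies on a path from the source to the sink, and prescribe nonnegative lower bounds on the edges. Then the least value of a flow respecting these bounds is the largest sum of the bounds over a cut crossed only in the forward direction.

In the cube directed from $\varnothing$ to $[n]$, such cuts correspond to semicoherent structure functions $\psi$. With lower bounds $|\delta_i(S)|/2$, the sum over the cut is
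$$
\sum_i\E\big[|P_i|\,D_i\psi\big]=\E\Big[\psi\sum_i\xi_i|P_i|\Big]=\lambda\,\E\big[\psi\,(\xi_{i_J}+\xi_{j_J})\big]\le1.
$$
After adding mass along one chain if necessary, we obtain a flow $g^0$ of value one with $g^0_i\ge|\delta_i|/2$ for all $i$. By Lemma~\ref{lem:field}, the families $g^0_i+\delta_i/2$ and $g^0_i-\delta_i/2$ are the flows of two absolutely continuous c.d.f.'s $F\sim_{n-m}G$. Lemma~\ref{lem:gap} then gives $\Delta(F,G)\ge c\lambda/\sqrt n$.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:exp} together give the following result.

\begin{corollary}\label{cor:log}
For $1\le m\le n-1$, let $\Delta_n(m)$ be the supremum of $\Delta(F,G)$ over all $F\sim_{n-m}G$ without ties. Then
$$
c\min\Big\{1,\frac{2^{m/48}}{\sqrt n}\Big\}\le\Delta_n(m)\le C\,3^m\sqrt{\frac mn}.
$$
In particular, $\Delta_n(m)\to0$ as $n\to\infty$ if $m\le0.3\log_2n$, whereas $\Delta_n(m)\ge c$ if $m\ge24\log_2n$.
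\end{corollary}

\begin{remark}
\begin{enumerate}
\item[(a)] For fixed $m\ge1$, the order $n^{-1/2}$ remains optimal even if the whole $(n-m)$-dimensional marginals are known. Let $(\eta_1,\ldots,\eta_n)$ be uniform on the even points of $\{0,1\}^n$ under $F$ and on the odd points under $G$. With independent uniform variables $U_i$ on $(0,1)$, put $X_1=2\eta_1+U_1$ and $X_j=1+2\eta_j+U_j$ for $j\ge2$. The two distributions have the same $(n-1)$-dimensional marginals. For $\phi(\bfx)=x_1$ and $k\ge2$, however,
$$
|p_k(F)-p_k(G)|=2^{1-n}\binom{n-1}{k-1}.
$$
These differences add up to $1-2^{1-n}$. So the coordinatewise bound of Theorem~\ref{thm:main} cannot be replaced by a vanishing bound on $\sum_k|\varepsilon_k|$ valid for all $F$.

\item[(b)] We have not determined the best base of the exponential in Corollary~\ref{cor:log}. Moreover, Propositions~\ref{prop:sqrt} and \ref{prop:exp} concern the data (\ref{eq:data}). When the whole marginals are known and $m$ grows with $n$, our upper bounds still apply, but we do not know whether they are optimal.
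\end{enumerate}
\end{remark}

\end{document}
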